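# A short convergence proof of the proximal linearization method for Schatten $p$-quasi-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
The proximal linearization method (PLM) is an inexact reweighting scheme for least squares problems regularized by the Schatten $p$-quasi-norm, $0<p<1$. Zeng proved that its iterates converge to a critical point if their positive singular values are eventually distinct. We give a shorter proof that does not need this assumption. The objective function is composed with the truncated singular value decomposition, which yields an analytic local minorant that agrees with it along the tail of the sequence. The required estimates then come from testing the definition of a subgradient on two curves. Beyond basic linear algebra and calculus, the proof uses only Mirsky's inequality, Cauchy's integral formula and the classical Łojasiewicz inequality for analytic functions.

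**Mathematics Subject Classification** 15A18 · 65K05 · 90C26 · 90C30

## 1 Introduction

We are concerned with the problem

$$\min_{X\in\mathbb{R}^{m\times n}}\ \mathcal{P}(X):=\sum_{j}\sigma_j^p(X)+f(X),\qquad f(X):=\frac{\lambda}{2}\|\mathcal{A}(X)-\boldsymbol{b}\|_2^2, \tag{1}$$

where $0<p<1$, $\lambda>0$, $\mathcal{A}:\mathbb{R}^{m\times n}\to\mathbb{R}^l$ is linear, $\boldsymbol{b}\in\mathbb{R}^l$, and $\sigma_j(X)$ are the singular values of $X$. The first term is the $p$th power of the Schatten $p$-quasi-norm. It promotes low rank, but it is not Lipschitz continuous near a rank-deficient matrix.

Many algorithms for (1) replace this term at each step by a weighted sum of singular values; see, e.g., [14, 15, 19]. The proximal linearization method (PLM) of Zeng [20] does so without a smoothing parameter. It forbids the rank to increase, and it allows the subproblems to be solved inexactly. The main theorem on PLM [20, Theorem 4.16] states that the iterates converge to a critical point of $\mathcal{P}$, provided that the positive singular values of every sufficiently late iterate are distinct. The recent paper [18] quotes the theorem with the same assumption, and we know of no proof other than the original one.

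That proof rests on nonsmooth analysis. It computes three subdifferentials, using the Lewis–Sendov theory of singular value functions [10], the normal cone of the fixed-rank manifold and a sum rule. The distinctness assumption enters in these computations. It then obtains the Kurdyka–Łojasiewicz (KL) property from the theory of o-minimal structures, transfers this property from vectors to matrices, and applies the abstract convergence theorem of [3].

We show that these steps and the distinctness assumption can be dropped. Let $r\ge1$ be the eventual rank of the iterates (rank zero is trivial), let $\Pi$ be the rank-$r$ truncated singular value decomposition (SVD), and set

$$\mathcal{F}:=\mathcal{P}\circ\Pi .$$

This function serves three purposes. First, it is analytic on an open subset of $\mathbb{R}^{m\times n}$, so the classical Łojasiewicz inequality applies to it as it stands. Second, it touches $\mathcal{P}$ from below at every matrix of rank $r$, so such a matrix is critical for $\mathcal{P}$ whenever $\nabla\mathcal{F}$ vanishes there. Third, $\Pi$ takes its values in the feasible set of the subproblem, so $\nabla\mathcal{F}$ can be bounded directly from the definition of a subgradient. We never compute this gradient or any subdifferential.

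Several ingredients are borrowed. The descent estimate and the plan of bounding the singular values of the iterates from below are those of [20]; see [12] for a related analysis with vectors. Projecting onto a manifold along which a nonsmooth function is smooth, and using the growth of the function away from that manifold, are familiar ideas from the study of active manifolds [5, 11]. The smoothness of the truncated SVD is known [6], and we derive analyticity by the usual contour integrals [8]. The Łojasiewicz inequality was applied to line-search methods on low-rank matrices in [17] and to majorization–minimization methods in, e.g., [9]. Our final summation is a compact form of the argument in [1–3]. What we add is the use of $\mathcal{F}$ for PLM and the direct estimates of Lemma 4.3.

Section 2 gives a direct proof of the lower bound for local minimizers, which is the other principal result of [20]. Section 3 states the algorithm, Sect. 4 proves its convergence, and Sect. 5 concludes. No result of [20] is used in the proofs.

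### Notation

Singular values are listed in nonincreasing order, and $\sigma_j(X):=0$ for $j>\min\{m,n\}$. An SVD is written as $X=\sum_j\sigma_j(X)\boldsymbol{u}_j\boldsymbol{v}_j^\top$. We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Euclidean norm of a vector, and $\langle\cdot,\cdot\rangle$ for the corresponding inner products. Mirsky's inequality [7, Corollary 7.4.1.3] states that

$$\sum_j\big(\sigma_j(X)-\sigma_j(Z)\big)^2\le\|X-Z\|^2\qquad\text{for all } X,Z\in\mathbb{R}^{m\times n}. \tag{2}$$

The set of matrices of rank at most $r$ is $\mathscr{M}_{\le r}$. The indicator function $\delta_{\mathscr{S}}$ equals $0$ on $\mathscr{S}$ and $+\infty$ elsewhere.

Subgradients are understood as in [16, Definition 8.3]. If $\mathcal{G}(X)$ is finite, then $Y\in\hat\partial\mathcal{G}(X)$ means that

$$\mathcal{G}(Z)\ge\mathcal{G}(X)+\langle Y,Z-X\rangle+o(\|Z-X\|)\qquad\text{as } Z\to X. \tag{3}$$

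We write $Y\in\partial\mathcal{G}(X)$ if there are $X^i\to X$ and $Y^i\to Y$ with $\mathcal{G}(X^i)\to\mathcal{G}(X)$ and $Y^i\in\hat\partial\mathcal{G}(X^i)$. In particular, $\hat\partial\mathcal{G}(X)\subseteq\partial\mathcal{G}(X)$. A point $X$ is *critical* if $0\in\partial\mathcal{G}(X)$.

## 2 Lower bound for local minimizers

The following result is [20, Theorem 2.1]. It motivates PLM but is not needed for convergence. We prove it by applying the second-derivative argument of Chen, Xu and Ye [4] along one line of matrices.

**Theorem 2.1** *Let $\mathcal{A}\neq0$ have operator norm $\|\mathcal{A}\|_2$. Every positive singular value $\sigma$ of a local minimizer $X$ of* (1) *satisfies*

$$\sigma\ge\left(\frac{p(1-p)}{\lambda\|\mathcal{A}\|_2^2}\right)^{\frac1{2-p}}.$$

***Proof*** Let $\sigma\boldsymbol{u}\boldsymbol{v}^\top$ be a term of an SVD of $X$. For $|t|<\sigma$,

$$\mathcal{P}(X+t\boldsymbol{u}\boldsymbol{v}^\top)=(\sigma+t)^p+f(X+t\boldsymbol{u}\boldsymbol{v}^\top)+\text{const}.$$

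The second derivative at the local minimizer $t=0$ is nonnegative. Hence $p(1-p)\sigma^{p-2}\le\lambda\|\mathcal{A}(\boldsymbol{u}\boldsymbol{v}^\top)\|^2\le\lambda\|\mathcal{A}\|_2^2$. □

## 3 Algorithm

Fix $\tau,\rho>0$. For an iterate $X_k$, put $r_k:=\operatorname{rank}(X_k)$ and $w_{k,j}:=p\,\sigma_j^{p-1}(X_k)$ for $1\le j\le r_k$. The subproblem of PLM has the objective function

$$\mathcal{G}_k(X):=\sum_{j=1}^{r_k}w_{k,j}\sigma_j(X)+f(X)+\frac{\tau}{2}\|X-X_k\|^2+\delta_{\mathscr{M}_{\le r_k}}(X).$$

**Algorithm 1** (PLM [20]) Start from any $X_0\in\mathbb{R}^{m\times n}$. For $k=0,1,\ldots$, choose $X_{k+1}$ such that

$$\mathcal{G}_k(X_{k+1})\le\mathcal{G}_k(X_k) \tag{4}$$

and

$$\|Y_{k+1}\|\le\rho\|X_{k+1}-X_k\|\quad\text{for some } Y_{k+1}\in\partial\mathcal{G}_k(X_{k+1}). \tag{5}$$

In [20] the inequality in (5) is strict, so every sequence admitted there is admitted here. An exact minimizer of $\mathcal{G}_k$ satisfies (4) and (5) with $Y_{k+1}=0$. The choice of inner solver plays no role below.

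## 4 Convergence analysis

Throughout this section, $\{X_k\}$ is a sequence generated by Algorithm 1, and $d_k:=\|X_{k+1}-X_k\|$.

### 4.1 Descent properties of PLM

**Proposition 4.1** *The ranks $r_k$ are eventually constant, $\{X_k\}$ is bounded, $d_k\to0$, and*

$$\frac{\tau}{2}d_k^2\le\mathcal{P}(X_k)-\mathcal{P}(X_{k+1}). \tag{6}$$

***Proof*** By (4), $\mathcal{G}_k(X_{k+1})$ is finite. Thus $r_{k+1}\le r_k$, and the ranks stabilize. The concavity of $z\mapsto z^p$ gives

$$\begin{aligned}\mathcal{P}(X_{k+1})-\mathcal{P}(X_k)&\le\sum_{j=1}^{r_k}w_{k,j}\big(\sigma_j(X_{k+1})-\sigma_j(X_k)\big)+f(X_{k+1})-f(X_k)\\&=\mathcal{G}_k(X_{k+1})-\mathcal{G}_k(X_k)-\frac{\tau}{2}d_k^2,\end{aligned}$$

so (6) follows from (4). Consequently $\sigma_1^p(X_k)\le\mathcal{P}(X_k)\le\mathcal{P}(X_0)$ and $\frac{\tau}{2}\sum_k d_k^2\le\mathcal{P}(X_0)$. □

Fix $r$ and $\widetilde k$ such that $r_k=r$ for all $k\ge\widetilde k$. We assume $r\ge1$ until Theorem 4.6, where the case $r=0$ is treated separately.

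### 4.2 The truncated objective function

The set $\Omega:=\{X:\sigma_r(X)>\sigma_{r+1}(X)\}$ is open by (2), and it contains every matrix of rank $r$. For $X\in\Omega$, define

$$\Pi(X):=\sum_{j=1}^r\sigma_j(X)\boldsymbol{u}_j\boldsymbol{v}_j^\top,\qquad \mathcal{F}(X):=\mathcal{P}(\Pi(X))=\sum_{j=1}^r\sigma_j^p(X)+f(\Pi(X)).$$

The gap between $\sigma_r(X)$ and $\sigma_{r+1}(X)$ makes $\Pi(X)$ independent of the choice of SVD. Clearly $\mathcal{F}=\mathcal{P}$ at matrices of rank $r$. For $Z\in\mathscr{M}_{\le r}$, (2) and the triangle inequality give

$$\|X-\Pi(X)\|\le\|X-Z\|,\qquad\|\Pi(X)-Z\|\le2\|X-Z\|. \tag{7}$$

**Lemma 4.2** *The function $\mathcal{F}$ is real analytic on $\Omega$, and $\mathcal{F}\le\mathcal{P}$ in a neighborhood of each matrix of rank $r$.*

***Proof*** Let $\hat X\in\Omega$. Take a circle $\Gamma$ in the half-plane $\operatorname{Re}z>0$ that has the $r$ largest eigenvalues of $\hat X^\top\hat X$ strictly inside and the others strictly outside. The same separation holds for real $X$ near $\hat X$. Diagonalizing $X^\top X$ and applying Cauchy's formula, we obtain

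$$\Pi(X)=\frac1{2\pi i}\oint_\Gamma X(zI-X^\top X)^{-1}\,dz,\qquad\sum_{j=1}^r\sigma_j^p(X)=\frac1{2\pi i}\oint_\Gamma z^{p/2}\operatorname{tr}\big[(zI-X^\top X)^{-1}\big]\,dz,$$

with the principal branch of $z^{p/2}$. Since $\Gamma$ is compact, $zI-X^\top X$ is invertible for all $z\in\Gamma$ and all complex $X$ near $\hat X$. Both integrals are therefore holomorphic in the entries of $X$. As $f$ is a polynomial, $\mathcal{F}$ is real analytic.

Now let $\hat X$ have rank $r$, and let $L$ be a Lipschitz constant of $f$ near $\hat X$. Put $\gamma:=\|X-\Pi(X)\|=(\sum_{j>r}\sigma_j^2(X))^{1/2}$. By (7), $\gamma\to0$ and $\Pi(X)\to\hat X$ as $X\to\hat X$. Since $z\mapsto z^{p/2}$ is subadditive and $p<1$, all $X$ near $\hat X$ satisfy

$$\mathcal{P}(X)-\mathcal{F}(X)=\sum_{j>r}\sigma_j^p(X)+f(X)-f(\Pi(X))\ge\gamma^p-L\gamma\ge0.\qquad\square$$

For $X$ of rank $r$, write

$$\boldsymbol{s}(X):=[\sigma_1(X),\ldots,\sigma_r(X)]^\top,\qquad\boldsymbol{w}(X):=p\,[\sigma_1^{p-1}(X),\ldots,\sigma_r^{p-1}(X)]^\top.$$

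The next lemma is all that we need to know about $\partial\mathcal{G}_k$.

**Lemma 4.3** *Let $k\ge\widetilde k$, $\operatorname{rank}(X)=r$ and $Y\in\partial\mathcal{G}_k(X)$. Put $\eta:=\|Y\|+\tau\|X-X_k\|$. Then*

$$w_{k,r}\le\eta+\|\nabla f(X)\| \tag{8}$$

*and*

$$\tfrac12\|\nabla\mathcal{F}(X)\|\le\eta+\|\boldsymbol{w}(X)-\boldsymbol{w}(X_k)\|. \tag{9}$$

***Proof*** Every matrix near $X$ at which $\mathcal{G}_k$ is finite has rank exactly $r$. On such matrices, both sides of (8) and (9) are continuous in $(X,Y)$. By the definition of $\partial\mathcal{G}_k$, it therefore suffices to consider $Y\in\hat\partial\mathcal{G}_k(X)$.

Let $Z_t$, for small $t>0$, be any matrices of rank $r$ with $\|Z_t-X\|\le t$. Passing from $X$ to $Z_t$ increases the proximal term of $\mathcal{G}_k$ by at most $\tau\|X-X_k\|t+\tau t^2/2$. Hence (3) gives

$$\langle\boldsymbol{w}(X_k),\boldsymbol{s}(X)-\boldsymbol{s}(Z_t)\rangle+f(X)-f(Z_t)\le\eta t+o(t)\qquad\text{as } t\downarrow0. \tag{10}$$

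First take $Z_t=X-t\boldsymbol{u}_r\boldsymbol{v}_r^\top$, where $\boldsymbol{u}_r,\boldsymbol{v}_r$ come from an SVD of $X$. Lowering the smallest positive singular value preserves the order, even when that value is repeated. So the inner product in (10) equals $tw_{k,r}$. Dividing by $t$ and letting $t\downarrow0$ gives (8).

Next choose $E$ with $\|E\|=1$ and $\langle\nabla\mathcal{F}(X),E\rangle=\|\nabla\mathcal{F}(X)\|$, and take $Z_t=\Pi(X-\frac t2E)$. By (2) and (7),

$$\|\boldsymbol{s}(X)-\boldsymbol{s}(Z_t)\|\le\|X-Z_t\|\le t.$$

We have $\mathcal{F}(X)-\mathcal{F}(X-\frac t2E)=\mathcal{P}(X)-\mathcal{P}(Z_t)$. Expand $\mathcal{F}$ at $X$ on the left, and $z\mapsto z^p$ at the positive numbers $\sigma_1(X),\ldots,\sigma_r(X)$ on the right. Together with (10), this yields

$$\begin{aligned}\frac t2\|\nabla\mathcal{F}(X)\|&=\langle\boldsymbol{w}(X),\boldsymbol{s}(X)-\boldsymbol{s}(Z_t)\rangle+f(X)-f(Z_t)+o(t)\\&\le\eta t+\|\boldsymbol{w}(X)-\boldsymbol{w}(X_k)\|\,t+o(t),\end{aligned}$$

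which proves (9). □

### 4.3 Global convergence of PLM

**Corollary 4.4** *There are $\vartheta,\mu>0$ such that, for all $k\ge\widetilde k$,*

$$\sigma_r(X_k)\ge\vartheta\qquad\text{and}\qquad\|\nabla\mathcal{F}(X_{k+1})\|\le\mu d_k. \tag{11}$$

***Proof*** Apply Lemma 4.3 to $(X_{k+1},Y_{k+1})$. By (5), $\eta\le(\rho+\tau)d_k$. Since $\{X_k\}$ is bounded, (8) bounds $w_{k,r}=p\sigma_r^{p-1}(X_k)$ from above uniformly in $k\ge\widetilde k$. This gives $\vartheta$. On $[\vartheta,\infty)$, the function $z\mapsto pz^{p-1}$ is Lipschitz with constant $\kappa:=p(1-p)\vartheta^{p-2}$. Thus $\|\boldsymbol{w}(X_{k+1})-\boldsymbol{w}(X_k)\|\le\kappa d_k$ by (2), and (9) gives the second bound with $\mu=2(\rho+\tau+\kappa)$. □

We now recall the one deep result that we cite. It is the classical, smooth case of the KL theorem invoked in [20].

**Theorem 4.5** (Łojasiewicz [13, p. 92]; see also [1]) *Let $g$ be real analytic in a neighborhood of a point $\hat x$ of a Euclidean space. Then there are $\varepsilon,C>0$ and $\alpha\in(0,1)$ such that*

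$$|g(x)-g(\hat x)|^{1-\alpha}\le C\|\nabla g(x)\|\qquad\text{whenever }\|x-\hat x\|<\varepsilon.$$

**Theorem 4.6** *Let $0<p<1$ and $\lambda,\tau,\rho>0$. Every sequence $\{X_k\}$ generated by Algorithm 1 converges to a critical point $\widetilde X$ of $\mathcal{P}$. Moreover, $\sum_k\|X_{k+1}-X_k\|<\infty$, and $\operatorname{rank}(X_k)=\operatorname{rank}(\widetilde X)$ for all large $k$.*

***Proof*** If $r=0$, then $X_k=0$ eventually. The point $0$ is a local minimizer, and hence critical, because $\mathcal{P}(X)-\mathcal{P}(0)\ge\|X\|^p-O(\|X\|)$ as $X\to0$.

Let $r\ge1$, and let $\widetilde X$ be a cluster point of the bounded sequence $\{X_k\}$. By (11) and $d_k\to0$, it has rank $r$ and satisfies $\nabla\mathcal{F}(\widetilde X)=0$. For $X$ near $\widetilde X$, Lemma 4.2 gives

$$\mathcal{P}(X)\ge\mathcal{F}(X)=\mathcal{P}(\widetilde X)+o(\|X-\widetilde X\|).$$

Thus $0\in\hat\partial\mathcal{P}(\widetilde X)$, and $\widetilde X$ is critical.

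By (6) and the continuity of $\mathcal{P}$, the numbers $e_k:=\mathcal{P}(X_k)-\mathcal{P}(\widetilde X)$ are nonincreasing and tend to $0$. For $k\ge\widetilde k$, they equal $\mathcal{F}(X_k)-\mathcal{F}(\widetilde X)$. Take $\varepsilon,C,\alpha$ from Theorem 4.5 for $\mathcal{F}$ at $\widetilde X$, and suppose that $k>\widetilde k$ and $\|X_k-\widetilde X\|<\varepsilon$. Then $e_k^{1-\alpha}\le C\mu d_{k-1}$ by (11). Using (6) and the concavity of $z\mapsto z^\alpha$, we get

$$d_k^2\le\frac2\tau(e_k-e_{k+1})\le\frac{2}{\tau\alpha}e_k^{1-\alpha}(e_k^\alpha-e_{k+1}^\alpha)\le c\,d_{k-1}(e_k^\alpha-e_{k+1}^\alpha),\qquad c:=\frac{2C\mu}{\tau\alpha}.$$

This also holds when $e_k=0$, since then $e_{k+1}=0$. The arithmetic–geometric mean inequality gives $2d_k\le d_{k-1}+c(e_k^\alpha-e_{k+1}^\alpha)$, that is,

$$d_k\le\ell_k-\ell_{k+1},\qquad\text{where }\ell_k:=d_{k-1}+c\,e_k^\alpha. \tag{12}$$

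For all $k>\widetilde k$, set $a_k:=\|X_k-\widetilde X\|+\ell_k$. By (12) and the triangle inequality, $a_k<\varepsilon$ implies $a_{k+1}\le a_k$. Also $\liminf a_k=0$, because $\ell_k\to0$ and $\widetilde X$ is a cluster point. Hence $\{a_k\}$ falls below $\varepsilon$, is nonincreasing from then on, and tends to $0$. Therefore $X_k\to\widetilde X$. Now (12) holds for all large $k$, and summing it gives $\sum_kd_k<\infty$. □

***Remark 4.7*** Theorem 4.6 contains [20, Theorem 4.16], which assumes in addition that $\sigma_1(X_k)>\cdots>\sigma_r(X_k)$ for all $k\ge\widetilde k$. That assumption can fail at every step. Take $m=n=2$, $p=\frac12$, $\tau=1$, $f(X)=\frac12\|X-\frac32I\|^2$ and $X_0=2I$. If $X_k=x_kI$ with $x_k>1$, then (2) shows that $\mathcal{G}_k$ is minimized at $x_{k+1}I$, where

$$x_{k+1}=\frac34+\frac{x_k}{2}-\frac1{4\sqrt{x_k}}\in(1,x_k).$$

With these exact steps the sequence never stops, and every iterate has a double positive singular value.

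## 5 Conclusion

PLM converges to a critical point of (1) whether or not its iterates have repeated singular values. Once the rank has stabilized at $r\ge1$, the proof needs only the gap between the $r$th singular value and zero, and the inexactness condition (5) maintains this gap. The truncated objective function is then analytic near every cluster point, and the two estimates of Lemma 4.3 take the place of the subdifferential calculus. The argument does not determine the exponent $\alpha$, which an explicit convergence rate would require.
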